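# Bounded Monotone Kernels of Two Dirichlet Processes: A Cifarelli–Regazzini Identity up to One Observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ and $G$ be independent Dirichlet processes of total masses $\alpha>1$ and $\beta$, with $F$ on the real line. Let $W$ be the integral under $F\otimes G$ of a bounded kernel that is nondecreasing in its first variable. For $0<\theta\le\min(\alpha-1,\beta)$, we show that $W$ becomes exactly the mean of a Dirichlet process of mass $\theta+1$ once it is mixed, with a $\mathrm{Be}(1,\theta)$ weight, with one independent observation of suitable law. This can fail without monotonicity. Whether the observation can always be dropped is left open. Applied to Dirichlet parameters equal to $-1$, the same method extends the monotone column permanent theorem to all hyperbolic polynomials, and in particular to mixed discriminants.

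Keywords: Dirichlet process, Gamma process, two-sample functional, hyperbolic polynomial.

AMS Primary: 60G57. Secondary: 62F15, 30C15, 15A15.

## 1. Introduction

Rolin (1992) proposed to prove properties of the Gamma process first and then to carry them over to the Dirichlet process. For a linear functional this gives the identity of Cifarelli and Regazzini (1990) at once. His independence relations also lead to bilinear functionals: the conditional distributions of two strata are independent Dirichlet processes, and comparing them means integrating a kernel against their product. Two normalizations are then present, and the usual argument removes only one.

We remove the second normalization by a topological argument, when the kernel is monotone in one variable. This gives two results. The first, Theorem 2.3, extends the Cifarelli–Regazzini identity to all bounded kernels of this kind, for arbitrary base measures. The price is one added observation and a restriction on the order of the transform. The second, Theorem 7.1, is the counterpart for Dirichlet parameters equal to $-1$, where nothing has to be added. It contains the monotone column permanent theorem, with a new and short proof.

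## 2. Dirichlet Means and Monotone Kernels

We write $H\sim\mathcal{D}i(c\rho)$ for a Dirichlet process with mass $c>0$ and mean measure $\rho$, and $H(f)=\int f\,dH$. The open upper half-plane is denoted by $\mathbb H$. Powers and logarithms are principal unless stated otherwise. For bounded real $f$, the Cifarelli–Regazzini identity (Rolin (1992), Proposition 4.1) reads, after analytic continuation,

$$E\big[(z+H(f))^{-c}\big]=\exp\Big(-c\int\log(z+f)\,d\rho\Big),\qquad z\in\mathbb H. \tag{2.1}$$

The left side determines the moments of $H(f)$, and hence its law.

**Definition 2.1.** *A random variable is a Dirichlet mean of parameter $c\rho$, where $\rho$ is a probability on $[0,1]$, if it has the law of $\int x\,H(dx)$ with $H\sim\mathcal{D}i(c\rho)$.*

**Definition 2.2.** *Let $S$ be a standard Borel space. A monotone kernel is a measurable function $k:\mathbb R\times S\to[0,1]$ such that $k(\cdot,y)$ is nondecreasing for every $y\in S$.*

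Nothing else is required of the dependence on $y$, and other bounded ranges reduce to $[0,1]$ by an affine map. Examples are the Mann–Whitney kernel $\mathbf 1_{\{y\le x\}}$ considered by Ferguson (1973), its smoothed versions $\varphi(x-y)$ with $\varphi$ a distribution function, and any response probability that increases with a dose $x$ and depends on covariates $y$.

**Theorem 2.3.** *Let $F\sim\mathcal{D}i(\alpha\mu)$ on $\mathbb R$ and $G\sim\mathcal{D}i(\beta\nu)$ on $S$ be independent, with $\alpha>1$. Let $k$ be a monotone kernel, and let*

$$W=\iint k(x,y)\,F(dx)\,G(dy),\qquad 0<\theta\le\min(\alpha-1,\beta). \tag{2.2}$$

*Then there are a probability $\rho$ on $[0,1]$ and a random variable $Y$ with values in $[0,1]$ such that, for all $z\in\mathbb H$,*

$$E\big[(z+W)^{-\theta}\big]\,E\big[(z+Y)^{-1}\big]=\exp\Big(-(\theta+1)\int\log(z+x)\,\rho(dx)\Big). \tag{2.3}$$

*Equivalently, if $P\sim\mathrm{Be}(1,\theta)$ and $P,W,Y$ are independent, then*

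$$(1-P)W+PY \tag{2.4}$$

*is a Dirichlet mean of parameter $(\theta+1)\rho$.*

The two forms are equivalent because (2.1), applied on a two-point space, gives

$$E\big[(z+(1-P)W+PY)^{-\theta-1}\mid W,Y\big]=(z+W)^{-\theta}(z+Y)^{-1}.$$

The operation (2.4) is the one by which a single observation $Y$ revises the mean of a Dirichlet process of mass $\theta$; compare Rolin (1992), (5.25)–(5.27). The theorem is proved in Section 5.

The closest earlier result is that of Mergny (2026). He proved that the sum of two independent Dirichlet means of equal mass is a Dirichlet mean of that mass, which settled a question of Mergny and Potters (2022) and of Benaych-Georges, Cuenca and Gorin (2022). This concerns the kernels $f(x)+g(y)$, and for them it is stronger than Theorem 2.3, since no observation is added. Theorem 2.3 covers monotone kernels of arbitrary rank. We do not know whether $W$ itself is always a Dirichlet mean of mass $\theta$. For another nonlinear functional, the variance, see Cifarelli and Melilli (2000) and Dolera and Favaro (2026).

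## 3. A Half-Plane Property of Gamma Variables

For complex vectors, $\langle y,v\rangle=\sum_jy_jv_j$, and $\operatorname{Re}y>0$ is meant coordinatewise. We put $\mathbf 1=(1,\dots,1)$ and $|v|=\langle\mathbf 1,v\rangle$ for $v\in\mathbb R_+^J$.

**Lemma 3.1.** *Let $b_1,\dots,b_J>0$. For $\ell$ in a finite set, let $a_\ell>0$ and $d_\ell\in\mathbb R_+^J$. For $\operatorname{Re}x>0$ and $\operatorname{Re}y>0$, put*

$$L(x,y)=\int_{\mathbb R_+^J}e^{-\langle y,v\rangle}\prod_\ell\big(x_\ell+\langle d_\ell,v\rangle\big)^{-a_\ell}\prod_jv_j^{b_j-1}\,dv .$$

*Then $L(x,y)\ne0$. For every vector $c\ge0$ and every $\tau$ with $\operatorname{Re}\tau>0$, the ratios*

$$-\frac{\partial_{x_\ell}L}{L},\qquad-\frac{\partial_{y_j}L}{L},\qquad\frac1{L(x,y)}\int_0^\infty e^{-\tau s}L(x+sc,y)\,ds \tag{3.1}$$

*have nonnegative real parts.*

Proof: First let $x,y,\tau$ be real and positive. The ratios (3.1) are then the expectations of $r_\ell$, $v_j$ and $(\tau+\langle c,r\rangle)^{-1}$ under the probability density proportional to

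$$\prod_\ell r_\ell^{a_\ell-1}\prod_jv_j^{b_j-1}\exp\Big(-\langle x,r\rangle-\langle y,v\rangle-\sum_\ell r_\ell\langle d_\ell,v\rangle\Big),\qquad r,v>0.$$

Its Gibbs sampler, started at $v^0=\mathbf 1$, is

$$r_\ell^n=\frac{U_\ell^n}{x_\ell+\langle d_\ell,v^{n-1}\rangle},\qquad v_j^n=\frac{\widetilde U_j^n}{y_j+\sum_\ell d_{\ell j}r_\ell^n}, \tag{3.2}$$

where the $U_\ell^n$ and $\widetilde U_j^n$ are independent standard gamma variables of shapes $a_\ell$ and $b_j$. The chain has an everywhere positive transition density, so it converges in total variation to its invariant law (Tierney (1994), Theorem 1 and Corollary 1). Since $r_\ell^n\le U_\ell^n/x_\ell$ and $v_j^n\le\widetilde U_j^n/y_j$, the expectations of $r_\ell^n$, $v_j^n$ and $(\tau+\langle c,r^n\rangle)^{-1}$ converge to (3.1).

Now run (3.2) with complex parameters. By induction, all $r_\ell^n$ and $v_j^n$ have positive real parts. The three expectations are therefore holomorphic, have positive real parts, and are bounded in modulus by $a_\ell/\operatorname{Re}x_\ell$, $b_j/\operatorname{Re}y_j$ and $1/\operatorname{Re}\tau$. By Montel's theorem and the identity theorem, they converge everywhere to holomorphic functions with nonnegative real parts. Multiplied by $L$, these limits equal the numerators in (3.1), since they do so at real points.

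In particular $dL=L\omega$ for a holomorphic form $\omega$. Integrating along a segment that starts at a real point shows that $L\ne0$. ∎

Iterating half-plane maps in this way is modelled on the approach of Belinschi and Bercovici (2007) to free convolution.

We now describe the *finite case* of Theorem 2.3. Let $m>\alpha$ be an integer and $a=\alpha/m$. Let $k_1,\dots,k_m\in[0,1]^J$ be such that each $k_{\ell+1}-k_\ell$ has strictly positive coordinates. Let $(F_\ell)\sim\mathrm{Di}(a,\dots,a)$ and $G\sim\mathrm{Di}(b_1,\dots,b_J)$ be independent, with $b_j>0$ and $\sum_jb_j=\beta$. Then

$$W=\langle V,G\rangle,\qquad V=\sum_\ell F_\ell k_\ell .$$

Let $\mathcal P$ be the polygonal line through $k_1,\dots,k_m$. Monotonicity gives

$$w-k_\ell\in\mathbb R_+^J\cup(-\mathbb R_+^J)\qquad\text{for all }w\in\mathcal P\text{ and all }\ell. \tag{3.3}$$

Let $\kappa$ be the image of $\Gamma(\theta)^{-1}r^{\theta-1}dr\otimes\mathrm{law}(G)$ under $(r,G)\mapsto rG$. Its density is proportional to $|v|^{\theta-\beta}\prod_jv_j^{b_j-1}$, and

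$$\int e^{-\langle y,v\rangle}\kappa(dv)=E\big[\langle y,G\rangle^{-\theta}\big],\qquad\operatorname{Re}y>0. \tag{3.4}$$

For $\operatorname{Re}\lambda>0$, real $w$ and $\operatorname{Re}y>0$, define

$$K(\lambda,w,y)=\int e^{-\langle y,v\rangle}\prod_{\ell=1}^m\big(\lambda+i\langle v,w-k_\ell\rangle\big)^{-a}\,\kappa(dv). \tag{3.5}$$

For real $\lambda$, this is $\lambda^{-\alpha}$ times the average of (3.4) over a shift of $y$ in which the $F_\ell$ are replaced by independent gamma variables.

**Proposition 3.2.** *Let $\lambda>0$, $w\in\mathcal P$ and $\operatorname{Re}y>0$.*

*(i) Neither (3.4) nor $K(\lambda,w,y)$ vanishes.*

*(ii) Let $\partial_d$ be the derivative in $y$ along a nonzero $d\in\mathbb R_+^J$. Then $\operatorname{Re}(-\partial_dK/K)>0$.*

*(iii) For $(w,\epsilon)=(k_1,-1)$ and for $(w,\epsilon)=(k_m,1)$,*

$$\operatorname{Re}\ \frac1{K(\lambda,w,y)}\int_0^\infty e^{i\epsilon s}K(\lambda+i\epsilon s,w,y)\,ds>0 .$$

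Proof: By (3.3), $w-k_\ell=\epsilon_\ell d_\ell$ with $\epsilon_\ell=\pm1$ and $d_\ell\ge0$. In (iii) we may take all $\epsilon_\ell=\epsilon$. Then

$$\lambda+i\langle v,w-k_\ell\rangle=i\epsilon_\ell\big(-i\epsilon_\ell\lambda+\langle d_\ell,v\rangle\big).$$

Apply Lemma 3.1 with $a_\ell=a$ and $x_\ell=\delta-i\epsilon_\ell\lambda$, where $\delta>0$. If $\beta>\theta$, add an index $0$ with $a_0=\beta-\theta$, $d_0=\mathbf 1$ and $x_0=\delta$.

As $\delta\downarrow0$, $L$ converges to a nonzero constant times $K$, locally uniformly in $y$, by dominated convergence. Being the Laplace transform of a nonzero function, $K$ does not vanish identically in $y$. By Hurwitz's theorem it has no zero. Omitting the indices $1,\dots,m$ gives the same conclusion for (3.4). This proves (i).

The same limit gives (ii) and (iii) with weak inequalities. For (iii), take $c_1=\dots=c_m=1$, $c_0=0$ and $\tau=\delta-i\epsilon$. The integrand in $s$ is dominated by a multiple of $|\lambda+is|^{-\alpha}$, which is integrable because $\alpha>1$.

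If equality held at some $y$, the ratio concerned would be a purely imaginary constant $c$, as a function of $y$. In (ii), uniqueness of Laplace transforms would give $\langle d,v\rangle=c$ for all $v$, which is absurd. In (iii) it would give, at $v=0$,

$$\int_0^\infty e^{i\epsilon s}(\lambda+i\epsilon s)^{-\alpha}ds=c\lambda^{-\alpha}.$$

But the left side has real part $\pi e^{-\lambda}/\Gamma(\alpha)$, by Laplace's formula

$$\int_{\lambda-i\infty}^{\lambda+i\infty}e^\zeta\zeta^{-\alpha}d\zeta=\frac{2\pi i}{\Gamma(\alpha)}. \tag{3.6}$$

∎

## 4. Two Lemmas on Immersed Rectangles

In Section 5 the function $K$ will appear as a derivative of a map from a rectangle to $\mathbb C$. The transform of $W$ will be, up to a constant factor, the increment of that map from the bottom side to the top side. Here we control such increments.

Let $R=[\lambda_0,\lambda_1]\times[0,T]$ with $T>1$. The horizontal coordinate is $\lambda$, the vertical one is $t$, and these subscripts denote partial derivatives. Let $R'$ be the part of $R$ where $\frac12\le t\le T-\frac12$.

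**Definition 4.1.** *A smooth map $f:R\to\mathbb C$ is admissible, with increment $\Pi$, if:*

*(a) $f_\lambda\ne0$ and $f_t/f_\lambda\in\mathbb H$ for $0<t<T$;*

*(b) $f(\cdot,0)=0$, $f(\cdot,T)=\Pi$, and $f$ is affine in $t$ on $[0,\frac12]$ and on $[T-\frac12,T]$;*

*(c) for some $\lambda_*$, we have $|f|>\int_0^T|f_t(\lambda_*,t)|\,dt$ on both vertical sides of $R'$.*

**Lemma 4.2.** *If $f$ is admissible, then $\Pi\ne0$. Moreover $f$ maps some smooth simple arc $\gamma$ bijectively onto the segment $[0,\Pi]$. This arc runs from the bottom to the top of $R$, is vertical near its ends, and otherwise lies in the interior of $R$.*

Proof: Measure the length of a path in $R$ by the length of its image under $f$. On $R'$ this is comparable to Euclidean length, by (a). By the Arzelà–Ascoli theorem, some path in $R'$, from a point $p$ of its bottom side to a point $q$ of its top side, minimizes

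$$|f(p)|+\text{length}+|\Pi-f(q)|.$$

Extend it vertically to a path $\gamma$ across $R$. By (b), the length of $\gamma$ equals this minimum. Every path from the bottom to the top of $R$ contains a crossing of $R'$, so $\gamma$ is a shortest such path.

In particular $|f|\le\int_0^T|f_t(\lambda_*,t)|\,dt$ along $\gamma$. By (c), $\gamma$ avoids the vertical sides. Since $f$ is a local diffeomorphism in the interior of $R$, the path $f\circ\gamma$, parametrized by arc length, is locally straight. It is therefore a segment of positive length, traversed once. ∎

Fix a continuous determination $A$ of $\arg f_\lambda$ on $\{0<t<T\}$. For $\omega\in\mathbb R$, let $\Theta(p,\omega)$ be the continuous determination of

$$\arg\big(f_\lambda(p)\cos\omega+f_t(p)\sin\omega\big)$$

with $\Theta(p,0)=A(p)$. By (a), $\Theta$ is strictly increasing in $\omega$, and $\Theta(p,\omega+\pi)=\Theta(p,\omega)+\pi$.

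Choose $\gamma$ as in Lemma 4.2. Let $\omega_\gamma$ be its continuous tangent angle, equal to $\pi/2$ at the start. Along $\gamma$ the function $\Theta(\cdot,\omega_\gamma)$ is constant. Its value $\psi$ is a determination of $\arg\Pi$.

**Lemma 4.3.** *Let $f$ and $\tilde f$ be admissible on the same rectangle, and mark by a tilde the objects attached to $\tilde f$. Then*

$$\tilde\psi-\psi\ \ge\ \inf(\tilde A-A)-\pi .$$

Proof: We start with a fact about crossings. Let $\sigma$ be a smooth simple arc from the left side to the right side of $R$, contained in $\{0<t<T\}$. Suppose that it meets the boundary only at its ends, and that it meets the boundary and $\gamma$ transversally. Let $\omega_\sigma$ be its continuous tangent angle, with terminal value $\omega_1\in(-\pi/2,\pi/2)$. At the first point $p$ of $\gamma$ on $\sigma$, we claim that

$$0<\omega_\gamma(p)-\omega_\sigma(p)<\pi. \tag{4.1}$$

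Follow $\gamma$ up to $p$, then $\sigma$ to the right side, then that side downwards, and then the bottom side back to the start. This is a clockwise Jordan curve. Its turning angle $e$ at $p$ lies in $(-\pi,0)$, because $\gamma$ reaches $\sigma$ from the part of $R$ below $\sigma$. The theorem of turning tangents (do Carmo (1976), Section 4-5) gives

$$\Big(\omega_\gamma(p)-\frac\pi2\Big)+e+\big(\omega_1-\omega_\sigma(p)\big)+\Big(-\frac\pi2-\omega_1\Big)-\frac\pi2-\frac\pi2=-2\pi .$$

Hence $\omega_\gamma(p)-\omega_\sigma(p)=-e$, which is (4.1).

Now fix $\phi\in(0,\pi)$ and put $u=\operatorname{Im}(e^{-i(\tilde\psi-\phi)}\tilde f)$. This function has no critical point in $\{0<t<T\}$. It equals $0$ on the bottom side and $|\tilde\Pi|\sin\phi$ on the top side, and it has positive derivative along $\tilde\gamma$. By Sard's theorem, choose $c\in(0,|\tilde\Pi|\sin\phi)$ that is a regular value of the restrictions of $u$ to $\gamma$ and to the vertical sides.

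The set $\{u=c\}$ is a compact one-dimensional manifold whose boundary lies on the vertical sides. It crosses $\tilde\gamma$ exactly once. Since $\tilde\gamma$ separates these two sides, the component $\sigma$ containing the crossing joins them. Orient it from left to right.

The image $\tilde f(\sigma)$ lies in a line, so $\tilde\Theta(\cdot,\omega_\sigma)$ is constant along $\sigma$ and congruent to $\tilde\psi-\phi$ modulo $\pi$. By (4.1) for $\tilde\gamma$, the constant lies in $(\tilde\psi-\pi,\tilde\psi)$. It therefore equals $\tilde\psi-\phi$.

If $n\pi\le\omega<(n+1)\pi$, then $\Theta-A$ and $\tilde\Theta-\tilde A$ both lie in $[n\pi,(n+1)\pi)$, so they differ by less than $\pi$. At the point $p$ given by (4.1) for $\gamma$, we obtain

$$\psi<\Theta(p,\omega_\sigma)+\pi<\tilde\Theta(p,\omega_\sigma)-(\tilde A-A)(p)+2\pi=\tilde\psi-\phi-(\tilde A-A)(p)+2\pi .$$

Let $\phi\uparrow\pi$. ∎

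## 5. From Gamma Variables to the Dirichlet Process

Put $\Phi(z)=E[(z+W)^{-\theta}]$.

**Proposition 5.1.** *In the finite case, with $0<\theta\le\min(\alpha-1,\beta)$, the function $\Phi$ has no zero in $\mathbb H$. Any continuous determination of its argument satisfies*

$$\arg\Phi(z+s)-\arg\Phi(z)\ge-\pi,\qquad z\in\mathbb H,\ s>0. \tag{5.1}$$

Proof: *Step 1: a primitive.* For $v\in\mathbb R_+^J$ and $\operatorname{Re}\zeta>0$, identity (2.1) gives

$$\varphi_v(\zeta):=e^\zeta\prod_\ell\big(\zeta-i\langle v,k_\ell\rangle\big)^{-a}=e^\zeta\,E\big[(\zeta-i\langle v,V\rangle)^{-\alpha}\big].$$

The integral of $|\varphi_v|$ along a vertical line is thus bounded uniformly in $v$. For $z\in\mathbb H$, $\lambda>0$ and $w\in\mathcal P$, define

$$\Psi(\lambda,w)=\int e^{iz|v|}\int_{\lambda-i\infty}^{\lambda+i\langle v,w\rangle}\varphi_v(\zeta)\,d\zeta\ \kappa(dv).$$

By (3.6) and (3.4), integrating over the whole vertical line instead gives

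$$\Pi(z)=\frac{2\pi i}{\Gamma(\alpha)}\int e^{iz|v|}E\big[e^{i\langle v,V\rangle}\big]\kappa(dv)=\frac{2\pi i}{\Gamma(\alpha)}\,e^{i\pi\theta/2}\,\Phi(z). \tag{5.2}$$

The inner integral in $\Psi$ is a primitive of $\varphi_v$, evaluated at $\lambda+i\langle v,w\rangle$. Write $y=-i(z\mathbf 1+w)$, so that $\operatorname{Re}y>0$. Then

$$\Psi_\lambda=e^\lambda K(\lambda,w,y),$$

and the derivative of $\Psi$ along an edge $d=k_{\ell+1}-k_\ell$ of $\mathcal P$ is $-ie^\lambda\partial_dK(\lambda,w,y)$. At the ends of $\mathcal P$,

$$\Psi(\lambda,k_1)=ie^\lambda\int_0^\infty e^{-is}K(\lambda-is,k_1,y)\,ds,$$

$$\Pi(z)-\Psi(\lambda,k_m)=ie^\lambda\int_0^\infty e^{is}K(\lambda+is,k_m,y)\,ds .$$

By Proposition 3.2, each of these last three quantities, divided by $\Psi_\lambda$, belongs to $\mathbb H$.

*Step 2: growth.* We show that $|\Psi(\lambda,w)|\to\infty$ as $\lambda\to\infty$ and as $\lambda\to0$, uniformly for $w\in\mathcal P$ and for $z$ in a compact subset of $\mathbb H$.

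As $\lambda\to\infty$, $\lambda^\alpha K$ tends uniformly to (3.4), which does not vanish. Integrating $\Psi_\lambda=e^\lambda K$ gives the first claim.

For the second, rescaling $v$ gives

$$K(\lambda,w,y)=\lambda^{\theta-\alpha}K(1,w,\lambda y).$$

There is $c>0$ such that, for each $w\in\mathcal P$, all indices $\ell$ but at most one satisfy $|\langle v,w-k_\ell\rangle|\ge c|v|$ for all $v\ge0$. So the integrand of $K(1,w,y)$ is dominated by a multiple of $(1+|v|)^{a-\alpha}$. This is $\kappa$-integrable, since $\alpha-a>\alpha-1\ge\theta$. Hence $K(1,w,y)$ extends continuously to $y=0$, jointly in $w$.

By Proposition 3.2(ii), $|K(1,w,s\mathbf 1)|$ decreases in $s>0$, so $K(1,w,0)\ne0$. The second claim now follows from $\int_0^1\lambda^{\theta-\alpha}d\lambda=\infty$.

*Step 3: admissible maps.* Let $T=m+1$. Let $w(t)$ be piecewise linear with $w(\ell)=k_\ell$, and constant outside $[1,m]$. Put

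$$f^z(\lambda,t)=\begin{cases}t\,\Psi(\lambda,k_1),&t\le1,\\ \Psi(\lambda,w(t)),&1\le t\le m,\\ \Psi(\lambda,k_m)+(t-m)\big(\Pi(z)-\Psi(\lambda,k_m)\big),&t\ge m.\end{cases}$$

By Step 1, $f^z$ satisfies (a) and (b) of Definition 4.1, with one-sided derivatives in $t$ at $t=1,\dots,m$.

For $0<t<T$, $f^z_\lambda$ is a positive multiple of $K\big(\lambda,w(t),-i(z\mathbf 1+w(t))\big)$. Let $A^z(\lambda,t)$ be a jointly continuous argument of this function. Its logarithmic derivative in $z$ is $-i\partial_{\mathbf 1}K/K\in\mathbb H$. Therefore

$$A^{z+s}\ge A^z\qquad\text{for }s>0. \tag{5.3}$$

Let $z$ range over a compact horizontal segment $I\subset\mathbb H$, and fix $\eta\in(0,\pi/8)$. By Step 2, we can choose $\lambda_0<1<\lambda_1$ so that (c) holds with $\lambda_*=1$, with a uniform margin, for all $z\in I$.

To remove the corners, convolve $f^z$ in $t$ with a smooth even probability density of small support. This does not change $f^z$ outside $R'$. On a neighbourhood of $R'$, the derivative $f^z_\lambda$ is uniformly continuous, $f^z_t$ is bounded, and $\operatorname{Im}(f^z_t\overline{f^z_\lambda})$ is bounded below by a positive constant. So if the support is small enough, all the smoothed maps are admissible, and the arguments of their $\lambda$-derivatives differ from $A^z$ by less than $\eta$.

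*Step 4: conclusion.* Lemma 4.2 and (5.2) show that $\Phi\ne0$. Let $\psi(z)$ be the determination of $\arg\Pi(z)$ attached to the smoothed map. Lemma 4.3, used in both directions, gives

$$|\psi(z')-\psi(z)|\le\pi+2\eta+\sup|A^{z'}-A^z|,$$

which is less than $3\pi/2$ for $z'$ close to $z$. Thus $\psi$ cannot jump by a multiple of $2\pi$, and it is continuous on $I$. Lemma 4.3 and (5.3) now give $\psi(z+s)-\psi(z)\ge-\pi-2\eta$. Since $I$ and $\eta$ are arbitrary, (5.1) follows. ∎

Inequality (5.1) is the condition by which Kaplan (1952) described close-to-convex functions. The factorization below follows his argument.

Proof of Theorem 2.3: Consider first the finite case. Normalize $\arg\Phi$ so that $\arg\Phi(z)+\theta\arg z\to0$ at infinity. Along a horizontal line it tends to $-\pi\theta$ on the left and to $0$ on the right. By (5.1), it is a bounded harmonic function. By Fatou's theorem, the limits

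$$\xi(x)=-\frac1\pi\arg\Phi(-x+i0)$$

exist on a set $D$ of full measure. They satisfy $\xi=0$ on $(-\infty,0)$, $\xi=\theta$ on $(1,\infty)$, and $\xi(x')\ge\xi(x)-1$ for $x<x'$ in $D$. Put

$$\xi^*(x)=\sup\{\xi(x'):x'\in D,\ x'\le x\}\quad(x<1),\qquad\xi^*(x)=\theta+1\quad(x\ge1).$$

Then $\xi^*$ is nondecreasing and $0\le\xi^*-\xi\le1$ almost everywhere. Its Stieltjes measure is $(\theta+1)\rho$ for a probability $\rho$ on $[0,1]$.

Let $C(z)$ be the right side of (2.3) divided by $\Phi(z)$. Its argument is bounded and harmonic, with boundary values $-\pi(\xi^*-\xi)\in[-\pi,0]$. So $\operatorname{Im}C\le0$ on $\mathbb H$. Moreover $zC(z)\to1$ at infinity, and $C$ extends continuously, with real values, to $\mathbb R\setminus[-1,0]$. By Nevanlinna's representation and the Stieltjes inversion formula (Akhiezer (1965), Chapter 3), $C(z)=E[(z+Y)^{-1}]$ for some $Y$ with values in $[0,1]$. This is (2.3).

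In the general case, $F$ is the image, under the quantile function of $\mu$, of a Dirichlet process with uniform mean measure. So we may take $\mu$ uniform on $(0,1)$. Average $k$ over the products of $m$ equal intervals with the non-null cells of a finite partition of $S$. The resulting entries $k_{\ell j}$ are nondecreasing in $\ell$. Replacing them by $(1-\delta)k_{\ell j}+\delta\ell/m$ puts us in the finite case, as soon as $m>\alpha$.

By martingale convergence, such kernels $k^{(n)}$ can be chosen to converge to $k$ in $L^1(\mu\otimes\nu)$. The corresponding functionals satisfy

$$E|W_n-W|\le\iint|k^{(n)}-k|\,d\mu\,d\nu\to0 .$$

Along a subsequence, the measures $\rho_n$ and the laws of $Y_n$ converge weakly on $[0,1]$. Identity (2.3) passes to the limit. ∎

## 6. Two Consequences and a Counterexample

**Corollary 6.1.** *Under the assumptions of Theorem 2.3, $E[(z+W)^{-\theta}]$ has no zero in $\mathbb H$. If $U$ and $U'$ are standard gamma variables of shapes $\theta$ and $1$, and $U,U',W,Y$ are independent, then $UW+U'Y$ is infinitely divisible.*

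Proof: The first statement is read from (2.3). For the second, put $P=U'/(U+U')$. Then $UW+U'Y$ is the product of (2.4) and the independent gamma variable $U+U'$. By Theorem 2.4 of Rolin (1992), it has the law of the integral of $x$ under a Gamma process with shape measure $(\theta+1)\rho$. ∎

Since $\mu$ and $\nu$ may have atoms, the theorem applies a posteriori. It also applies to the comparison of two strata of a single process.

**Corollary 6.2.** *Let $X_1,\dots,X_n$ be a sample from $H\sim\mathcal{D}i(c\mu)$ on $S$. Let $0<\mu(B)<1$, and let $n_B$ be the number of observations in $B$. Let $u:S\to\mathbb R$ be measurable and let $k$ be a monotone kernel. Suppose that*

$$\theta=\min\big(c\mu(B)+n_B-1,\ c\mu(B^c)+n-n_B\big)>0 .$$

*Then the conclusion of Theorem 2.3 holds for the posterior law of*

$$W=\iint k(u(x),y)\,H(dx\mid B)\,H(dy\mid B^c).$$

Proof: A posteriori, $H\sim\mathcal{D}i(c\mu+\sum_r\varepsilon_{X_r})$. By Corollary 5.4 of Rolin (1992), its two conditional distributions are independent Dirichlet processes, of masses $c\mu(B)+n_B$ and $c\mu(B^c)+n-n_B$. Take the image of the first under $u$ and apply Theorem 2.3. ∎

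The probability that two independent draws agree shows that monotonicity cannot be omitted.

**Proposition 6.3.** *Let $F$ and $G$ be independent Dirichlet processes on $\{0,1\}$, and let $k(x,y)=\mathbf 1_{\{x=y\}}$. Suppose that $G(1)\sim\mathrm{Be}(b_1,b_0)$ with $b_0>4$ and $b_0+b_1=\beta$, and that $F(1)\sim\mathrm{Be}(\alpha-1,1)$ with $\alpha\ge\beta+1$. Then no $Y$ and $\rho$ on $[0,1]$ satisfy (2.3) with $\theta=\beta$.*

Proof: Let $X=F(1)$, and let $p$ be its bounded density. By (2.1),

$$\Phi(z)=E\big[(z+X)^{-b_1}(z+1-X)^{-b_0}\big].$$

Put $z_\eta=-\frac12+i\eta$. As $\eta\downarrow0$,

$$\eta^{\beta-1}|\Phi(z_\eta)|\to p(\tfrac12)\,\Big|\int_{\mathbb R}(1-is)^{-b_1}(1+is)^{-b_0}ds\Big|=p(\tfrac12)\,\frac{2^{2-\beta}\pi\,\Gamma(\beta-1)}{\Gamma(b_0)\Gamma(b_1)}>0,$$

by Cauchy's beta integral. The event $\{1-X\le\eta\}$ shows that $\Phi(\eta)\ge c\eta^{1-b_0}$ for some $c>0$. So $|\Phi(z_\eta)\Phi(\eta)|$ is at least of order $\eta^{2-\beta-b_0}$.

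Suppose that (2.3) holds. It then holds at $z=\eta$ too, by continuity. For small $\eta$ and $x\in[0,1]$,

$$\big|E[(z_\eta+Y)^{-1}]\big|\ge\eta,\qquad E[(\eta+Y)^{-1}]\ge\tfrac12,\qquad|z_\eta+x|\,(\eta+x)\ge\eta/4 .$$

Hence $|\Phi(z_\eta)\Phi(\eta)|=O(\eta^{-\beta-2})$, which contradicts $b_0>4$. ∎

## 7. Negative Parameters and Hyperbolic Polynomials

The moments of order $n$ of a vector $(F_1,\dots,F_n)\sim\mathrm{Di}(a,\dots,a)$ are $\prod_\ell(a)_{r_\ell}/(na)_n$, where $(a)_r$ is the rising factorial. The value $a=1$ gives the part $F_d$ of the posterior in Rolin (1992), (5.29). The formula also makes sense at $a=-1$. There it equals $1/n!$ if all $r_\ell=1$, and vanishes otherwise.

So for a homogeneous polynomial $h$ of degree $n$, the Dirichlet average of $h(z+\sum_\ell F_\ell w_\ell)$ becomes $p(z)/n!$ at $a=-1$, where

$$p(z)=\partial_{z+w_1}\cdots\partial_{z+w_n}h \tag{7.1}$$

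and $\partial_v$ is the derivative along $v$.

Recall that a real homogeneous polynomial $h$ on $\mathbb R^d$ is *hyperbolic* with respect to $e$ if $h(e)>0$ and $s\mapsto h(x+se)$ has only real zeros for every real $x$. Its cone $\mathcal C$ is the set of $x$ for which all these zeros are negative. We use three facts from Gårding (1959). The cone $\mathcal C$ is open and convex. The polynomial $h$ has no zero in the tube $\mathbb R^d+i\mathcal C$. Finally, $\partial_{v_1}\cdots\partial_{v_n}h>0$ for $v_1,\dots,v_n\in\mathcal C$.

**Theorem 7.1.** *Let $h$ be hyperbolic of degree $n\ge1$, with cone $\mathcal C$. Let $w_1,\dots,w_n\in\mathbb R^d$ satisfy $w_{\ell+1}-w_\ell\in\overline{\mathcal C}$ for all $\ell<n$. Then the polynomial (7.1) has no zero in $\mathbb R^d+i\mathcal C$.*

Proof: The leading form of $p$ is $n!\,h\ne0$. By Hurwitz's theorem we may therefore assume that $w_{\ell+1}-w_\ell\in\mathcal C$. Let $w(t)$, $t\in\mathbb R$, be piecewise linear, with $w(\ell)=w_\ell$ and with velocity $e$ outside $[1,n]$. Put

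$$q^{\lambda,t}=\prod_{\ell=1}^n\big(\lambda+\partial_{w_\ell-w(t)}\big)h .$$

Suppose that a polynomial $q$ has no zero in the tube and that its leading form is a positive multiple of $h$. For $x$ in the tube and $v\in\mathcal C$, the $n$ zeros of $s\mapsto q(x+sv)$ lie in $-\mathbb H$. So $\partial_vq/q\in-\mathbb H$ on the tube, and $(\lambda\pm\partial_v)q$ has the same two properties as $q$ when $\lambda>0$. Each $w_\ell-w(t)$ is zero or lies in $\pm\mathcal C$. Hence all of this applies to $q^{\lambda,t}$ for $\lambda>0$.

Fix $z$ in the tube and define

$$g(\lambda,t)=q^{\lambda,t}(z+w(t)),\qquad f(\lambda,t)=\int_\lambda^\infty e^{-s}g(s,t)\,ds .$$

Let $v=w'(t)$ and $u(\lambda,t)=(\partial_vq^{\lambda,t})(z+w(t))$. Then $g_t=u-u_\lambda$, so that

$$f_t=e^{-\lambda}u,\qquad f_\lambda=-e^{-\lambda}g,\qquad f_t/f_\lambda\in\mathbb H\quad(\lambda>0).$$

Along each line $t=\ell$, the two adjacent strips are sent locally to opposite sides of the image curve. Thus $f$ is an orientation-preserving local homeomorphism on $\{\lambda>0\}$. Its zeros are isolated, and the variation of $\arg f$ around a positively oriented rectangle that avoids them is nonnegative.

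For a homogeneous polynomial $Q$ of degree $r$ we have $\partial_x^rQ=r!\,Q(x)$. Expanding the product in $q^{s,t}$ therefore gives

$$f(0,t)=\sum_{I\subset\{1,\dots,n\}}\partial_{z+w(t)}^{\,n-|I|}\prod_{\ell\in I}\partial_{w_\ell-w(t)}\,h=p(z). \tag{7.2}$$

Suppose that $p(z)=0$. Then $e^\lambda f/\lambda$ is a polynomial in $\lambda$ of degree $n-1$, with leading coefficient $h(z+w(t))$. We estimate the variation of $\arg f$ around $[\lambda_0,\lambda_1]\times[-T,T]$, where $T$ is large and $f$ has no zero with $\lambda>0$ and $t=\pm T$.

*Horizontal sides.* Each contributes at most $(n-1)\pi$, because of the degree.

*Right side.* As $\lambda_1\to\infty$, its contribution tends to the variation of $\arg h(z+w(t))$ over $[-T,T]$. The tube is convex, so the path may be replaced by a line in the direction $e$ followed by a translation by $w_n-w_1$. As $T\to\infty$, the first piece contributes $-n\pi+o(1)$ and the second $o(1)$.

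*Left side.* Write $g=g_0(t)+\lambda g_1(t)+O(\lambda^2)$. Since $f(0,t)=0$,

$$-f/\lambda=g_0+\tfrac\lambda2(g_1-g_0)+O(\lambda^2).$$

Here $g_0(t)=\prod_\ell\partial_{w_\ell-w(t)}h$ is real. It vanishes only at $t=1,\dots,n$, and its sign changes from $(-1)^{\ell-1}$ to $(-1)^\ell$ at $t=\ell$. Moreover

$$\operatorname{Im}g_1(\ell)=\partial_{\operatorname{Im}z}\prod_{r\ne\ell}\partial_{w_r-w_\ell}\,h$$

has sign $(-1)^{\ell-1}$. So for small $\lambda$, as $t$ increases through a fixed small neighbourhood of $\ell$, the number $(-1)^{\ell-1}(-f/\lambda)$ moves within $\mathbb H$ from near the positive axis to near the negative axis. Elsewhere its argument varies by $o(1)$. The left side is traversed downwards, so its contribution tends to $-n\pi$ as $\lambda_0\to0$.

The total variation is at most $2(n-1)\pi-2n\pi+o(1)$, which is negative. This contradiction shows that $p(z)\ne0$. ∎

For $h(x)=x_1\cdots x_n$, the polynomial (7.1) is the permanent of $(z_j+w_{\ell j})$. Theorem 7.1 is then the monotone column permanent theorem, conjectured in one variable by Haglund, Ono and Wagner (1999) and proved by Brändén, Haglund, Visontai and Wagner (2011). That theorem also suggested the hypothesis of Theorem 2.3. Its known proof uses the linearity of the permanent in each column, which has no counterpart for general $h$.

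Two ingredients above are classical. The action of $\lambda\pm\partial_v$ on zero-free polynomials appears in Lieb and Sokal (1981). Formula (7.2) is a form of the integral formula for rook and matching polynomials; see Godsil (1981).

To our knowledge, the following case is already new. Let $D$ denote the mixed discriminant, the symmetric multilinear form on $n\times n$ matrices with $D(A,\dots,A)=\det A$.

**Corollary 7.2.** *Let $N\ge n$, and let $A_1\preceq\dots\preceq A_N$ be Hermitian $n\times n$ matrices, increasing in the positive semidefinite order. Then the polynomial*

$$s\mapsto\sum_{\ell_1<\dots<\ell_n}D(sI+A_{\ell_1},\dots,sI+A_{\ell_n}) \tag{7.3}$$

*has only real zeros.*

Proof: The polynomial $h(x_0,X)=x_0^{N-n}\det X$ is hyperbolic of degree $N$ with respect to $(1,I)$. Apply Theorem 7.1 with $w_\ell=(0,A_\ell)$ and $z=(i,sI)$, where $s\in\mathbb H$. Then (7.1) is a nonzero constant times (7.3). So (7.3) has no zero in $\mathbb H$, and its coefficients are real. ∎

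If $A(\cdot)$ is a bounded increasing Hermitian matrix function and the $A_\ell$ are its values at a real i.i.d. sample, then (7.3) divided by $\binom Nn$ is the $U$-statistic for $\det(sI+E[A(X)])$. This unbiased estimator of a characteristic polynomial therefore always has real roots.
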